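# Two nearest neighbors suffice: root-N matching in any dimension, for continuous densities and smooth regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study matching estimators that impute each missing outcome by a convex combination of the outcomes of a fixed number $M$ of nearest neighbors. The weights of all units are chosen together, by a linear program that does not involve the outcomes. We assume strict overlap, and $k$ covariates whose density is bounded above and below on a compact convex set. If this density and the propensity score are continuous, then $M=2$ gives a conditional bias that is $O_p(N^{-s/k})$ for regression functions of any Hölder smoothness $s\ge1$, provided the program balances polynomials of degree at least $s-1$. The estimator of the ATE is then $\sqrt N$-consistent in every dimension when $s\ge k/2$. No estimator that is linear in the outcomes has a worst-case conditional bias of smaller order. Without continuity, a larger fixed $M$ gives the same result. When $s>k/2$ we prove two more facts. Rematching a vanishing fraction of the units removes the asymptotic bias of the single-match estimator. For $k\ge3$, the efficiency loss can be made exponentially small in $M$, which is best possible when the conditional variances are bounded away from zero.

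**Keywords:** Matching estimator, treatment effect, conditional bias, covariate balance, geometric probability.

**JEL Classification:** C01, C14, C61.

## 1 Introduction

Since Abadie & Imbens (2006), matching on a fixed number of nearest neighbors has been known to suffer from a curse of dimensionality. With $k$ continuous covariates, their general bound on the conditional bias is $O_p(N^{-1/k})$. With Lipschitz densities and twice differentiable regression functions it improves to $N^{-2/k}$ for $k\ge2$, which gives $\sqrt N$-consistency up to $k=4$ (Viel, Truquet & Yamane 2025). Further smoothness does not help in general. Jin (2026) finds the same critical dimension for optimal pair matching without replacement.

Cominetti, Díaz & Rivera (2014) ask how much can be gained by optimizing the convex weights. They consider the BLOP estimator of Díaz, Rau & Rivera (2015), which reproduces the covariates of each unit using the whole opposite group, and they argue that its bias is $O_p(N^{-2/k})$.[^1] They also state that a constant number of matches cannot reach this order under any weights.

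This paper determines what a constant number of matches can achieve. The assumptions are a compact convex support, a density bounded above and below, strict overlap, and regression functions of Hölder smoothness $s\ge1$. Each unit is matched to its $M$ nearest neighbors, and the weights balance polynomials of a fixed degree $p\ge s-1$ within small groups of units. If the density and the propensity score are continuous, $M=2$ is enough. Otherwise $M$ must exceed the largest factor by which the covariate density of either treatment group jumps. There are three main results.

First, the conditional bias of the ATE estimator is $O_p(N^{-s/k})$ (Theorem 4.1). In the worst case over a Hölder ball this order cannot be improved, even by weights of arbitrary sign on the entire sample (Theorem 4.2). Thus the impossibility statement above is false, and $N^{-2/k}$ is no barrier either. For the ATT, with $N_1$ treated units, $N_0$ controls and $N_1=O(N_0)$, the best worst-case order for fixed $M$ is exactly $N_0^{-1/k}N_1^{-(s-1)/k}$.

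Second, when $s>k/2$, each unit can be given a single match, which is its nearest neighbor for all but $o_p(N)$ units. The resulting difference in means equals the nearest neighbor estimator minus its true conditional bias, up to $o_p(N^{-1/2})$ (Theorem 4.3).

Third, when $s>k/2$ and $k\ge3$, the weights can be chosen so that the bias is negligible and the asymptotic variance is within $Ce^{-cM}$ of the semiparametric bound. If the conditional variances are bounded away from zero, no weights on $M$ neighbors give a faster than exponential decay (Theorem 4.4). With equal weights the loss is of order $1/M$; see Abadie & Imbens (2006) for $k=1$, and Chen & Han (2024) for the limiting variance in general.

The known ways of reaching $\sqrt N$-consistency in high dimension give up convex weights or a fixed set of nearest neighbors. Abadie & Imbens (2011) and Lin, Ding & Han (2023) subtract a regression estimate of the bias. Holzmann & Meister (2024) obtain the order $N^{-s/k}$ by local polynomial fits, and Viel et al. (2025) extend this up to the boundary of the support. These are the closest results in terms of rates, but their weights are signed and the number of neighbors grows with $k$ and $s$. Kallus (2020) and Wang & Zubizarreta (2023) balance the groups in aggregate, without confining a unit to its nearest neighbors. The closest procedure we know is due to Hasler & Tillé (2016), who impute survey data from nearest neighbors subject to balancing the overall totals of auxiliary variables. We impose balance locally, and prove that two neighbors make it feasible down to the scale of the distance between observations.

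The main difficulty is this feasibility. When $k\ge2$, a unit almost surely lies outside the segment joining its two neighbors. Nevertheless, Theorem 3.1 shows that a group of about $n$ nearby units can balance all polynomials of degree $p$ exactly, except with a probability that decays faster than any power of $n$. The gain from a second neighbor recalls the power of two choices in load balancing (Azar, Broder, Karlin & Upfal 1999), although the mechanism is different. All results are for fixed $k$ and $p$, and we do not track how the constants depend on them.

[^1]: We do not use their estimates. Their exponential bound on the probability of falling outside the convex hull of all $N_0$ controls cannot hold as stated: if both groups have the same density, exchangeability makes this probability at least $(k+1)/(N_0+1)$ for $N_0\ge k$. Inside the hull, BLOP is Delaunay interpolation; see Abadie & L'Hour (2021), and Opocher (2026) for its optimality among convex weights that reproduce each unit's covariates.

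## 2 Preliminaries

### 2.1 Notation and standing assumptions

We observe $(W_i,X_i,Y_i)$, $i=1,\dots,N$, where $W_i\in\{0,1\}$ is the treatment, $X_i\in\mathbb X\subset\mathbb R^k$, and $Y_i=Y_i(W_i)$. The *design* is $\{(W_i,X_i)\}_{i=1}^N$, and $N_w$ is the size of group $w$. The ATE is $\tau=\mathbb E(Y(1)-Y(0))$. We write $e(x)=\mathbb P(W=1\mid X=x)$, $\mu_w(x)=\mathbb E(Y(w)\mid X=x)$ and $\sigma^2(x,w)=\mathbb V(Y\mid X=x,W=w)$.

For $s=\ell+\beta$, with $\ell$ an integer and $0<\beta\le1$, let $|\mu|_s$ be the largest among the supremum norms on $\mathbb X$ of the derivatives of $\mu$ of order at most $\ell$ and the $\beta$-Hölder constants of those of order $\ell$. Put $\mathcal H_s=\{\mu:|\mu|_s\le1\}$. An integer $p\ge1$ is fixed throughout.

**Assumption 1.** ***Support:*** *$\mathbb X$ is compact and convex with nonempty interior, and the density $f$ of $X$ is bounded above and away from zero on $\mathbb X$.*

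**Assumption 2.** ***Unconfoundedness:*** *$W$ is independent of $(Y(0),Y(1))$ given $X$.*

**Assumption 3.** ***Overlap:*** *$\xi\le e\le1-\xi$ for some $\xi>0$.*

**Assumption 4.** ***Smoothness:*** *$|\mu_0|_s$ and $|\mu_1|_s$ are finite for some $s\in[1,p+1]$, and $\sigma^2$ is bounded.*

**Assumption 5.** ***Sampling:*** *the observations are independent and identically distributed.*

Let $f_w$ be the density of $X$ given $W=w$. Its *jump ratio* is the finite number
$$\Lambda_w=\lim_{\delta\downarrow0}\ \sup\{f_w(x)/f_w(y):x,y\in\mathbb X,\ \|x-y\|\le\delta\}.$$

**Assumption 6.** ***Number of matches:*** *$M$ is a fixed integer with $M>\max(\Lambda_0,\Lambda_1)$.*

**Remark 2.1.** *If $f$ and $e$ are continuous, then $\Lambda_0=\Lambda_1=1$ and $M=2$ is allowed. If $f$ is continuous and $e$ is only measurable, then $\Lambda_w\le(1-\xi)/\xi$, and every $M\ge1/\xi$ is allowed. Neither condition involves $k$ or $s$.*

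Matching is with replacement, in the Euclidean norm. Let $j_m(i)$ be the $m$th nearest neighbor of $i$ in the opposite group, and set
$$U_{m,i}=X_{j_m(i)}-X_i,\qquad R_i=\|U_{M+1,i}\|.$$

Some results are stated in the *two-sample setting*. There $N_0>M$ and $1\le N_1\le\kappa N_0$ are given numbers, $\kappa$ is a constant, and the groups are independent samples from $f_0$ and $f_1$. We then write
$$h=N_0^{-1/k},\qquad H=N_1^{-1/k}.$$
This setting allows $N_0$ to grow much faster than $N_1$. It also arises from Assumption 5 by conditioning on the treatments, with the groups in either role, on the event $\min(N_0,N_1)\ge\xi N/2$. The complement of this event has exponentially small probability, and the design quantities we average are polynomially bounded in $N$, so we disregard it. Estimators are set to zero if a group has at most $M$ units.

The letters $c,C$ denote positive constants that do not depend on the sample sizes, and $\|\cdot\|_{L^a}$ is the $L^a$ norm of a random variable.

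### 2.2 The estimator and the idea behind it

A *scheme* assigns to each unit a vector $\lambda^i$ in the simplex $\Delta_M\subset\mathbb R^M$, as a function of the design. It defines the estimator
$$\widehat\tau=\frac1N\sum_{i=1}^N(2W_i-1)\Big(Y_i-\sum_{m=1}^M\lambda^i_mY_{j_m(i)}\Big).$$
Averaging over the treated units only gives the ATT estimator. Its conditional bias is $B_{tre}(\mu_0)$, where
$$B_{tre}(\mu)=-\frac1{N_1}\sum_{W_i=1}\sum_{m=1}^M\lambda^i_m\Gamma_{im}(\mu),\qquad \Gamma_{im}(\mu)=\mu(X_{j_m(i)})-\mu(X_i).$$
We describe the weights of the treated units. Those of the controls are obtained by exchanging the groups.

No convex weights can balance the function $\|x-X_i\|^2$ for the single unit $i$. Consider instead the $n$ treated units in a region of diameter $t$, and a polynomial $q$ whose gradient is of order one there. If every unit picks the neighbor at which $q$ is larger, the sum of the $\Gamma_{im}(q)$ gains a term of order $nh$, while curvature contributes only $O(nh^2/t)$. Once $t/h$ and $n$ are large, the sum can therefore be given either sign, whatever $q$ is. By convex separation, a single choice of weights then makes it zero for all $q$.

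A linear program finds such groups automatically. A *window* is a cube $Q=2^{-l}(z+[0,2]^k)$ with $l\in\mathbb Z$ and $z\in\mathbb Z^k$, and $d(Q)$ is its diameter. Every set of diameter at most $t$ lies in a window with $d(Q)\le4\sqrt k\,t$.

A *plan* is a finitely supported array $\pi^Q_{im}\ge0$, indexed by windows, treated units and $m\le M$. It vanishes unless $X_i$ and $X_{j_m(i)}$ both lie in $Q$, and it satisfies
$$\sum_{Q,m}\pi^Q_{im}=1\ \text{ for each }i,\qquad \sum_{i,m}\pi^Q_{im}\Gamma_{im}(q)=0\ \text{ for each }Q\text{ and each polynomial }q\text{ of degree}\le p.\tag{1}$$
Its weights are $\lambda^i_m=\sum_Q\pi^Q_{im}$. Our estimator solves
$$\mathcal F:\qquad \min_\pi\ \mathcal C(\pi),\qquad \mathcal C(\pi)=\frac1{N_1}\sum_{Q,i,m}\pi^Q_{im}\,\|U_{m,i}\|\,d(Q)^p.$$
Let $\nu$ be its value. If no plan exists, each unit is matched to its nearest neighbor. The program needs no bandwidth and no knowledge of $\mathbb X$, $f$ or $e$.[^2]

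Following the bi-level idea of Díaz et al. (2015), we also consider two refinements. Let $K(j)=\sum_{i,m}\lambda^i_m\mathbf 1\{j_m(i)=j\}$ be the total weight received by unit $j$. Among plans with $\mathcal C(\pi)\le\nu\log N$, where $N\ge3$, we solve
$$\mathcal S_{one}:\ \min\sum_{W_i=1}(1-\lambda^i_1),\qquad\qquad \mathcal S_{var}:\ \min\sum_{W_j=0}K(j)^2.$$

The cost of a plan gives an observable bound on its bias. Put $\bar R=N_1^{-1}\sum_{W_i=1}R_i$.

**Lemma 2.1.** *Let $\mathbb X$ be convex, $1\le s\le p+1$ and $\theta=(s-1)/p$. The weights of any plan satisfy*
$$\sup_{\mu\in\mathcal H_s}|B_{tre}(\mu)|\le C\,\bar R^{1-\theta}\,\mathcal C(\pi)^\theta.$$

*Proof.* For each window in use, let $q_Q$ be the Taylor polynomial of $\mu$ of degree $\lceil s\rceil-1\le p$ at a point of $Q\cap\mathbb X$. On this convex set, $\mu-q_Q$ has Lipschitz constant at most $Cd(Q)^{s-1}$. By (1),
$$|B_{tre}(\mu)|=\frac1{N_1}\Big|\sum_{Q,i,m}\pi^Q_{im}\Gamma_{im}(\mu-q_Q)\Big|\le\frac C{N_1}\sum_{Q,i,m}\pi^Q_{im}\|U_{m,i}\|\,d(Q)^{p\theta}.$$
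Hölder's inequality completes the proof. □

[^2]: The program is finite. Very small windows contain no matched pair. Windows larger than a smallest one containing the whole sample can be merged into that one, which preserves (1) and the weights and lowers the cost. Our results hold for any measurable choice among the solutions.

## 3 Results in geometric probability

Assumptions 1, 3 and 6 hold throughout this section. In §3.1 and §3.2 we work in the two-sample setting, and sums over $i$ run over treated units.

### 3.1 The gain from choosing among neighbors

For $x\in\mathbb X$, let $U_m(x)$ be the vector from $x$ to its $m$th nearest control, and let $R(x)=\|U_{M+1}(x)\|$. We also use the *Poisson model*, in which the groups are independent Poisson processes with intensities $N_wf_w$. In that model $R(x)=\infty$ if there are at most $M$ controls.

By convexity, the ball $\mathbb B(x,r)$ has $f_0$-mass at least $cr^k$ for $r\le\operatorname{diam}\mathbb X$. If $n$ is the number of controls in it, then $\mathbb P(n\le M)\le2^M\mathbb E2^{-n}$. Hence, in both models and for such $r$,
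$$\mathbb P(R(x)>r)\le Ce^{-c(r/h)^k},\qquad \mathbb P(\|U_1(x)\|\le r)\le C(r/h)^k.\tag{2}$$
The second inequality is a union bound. In the two-sample setting it follows that $\|R(x)\|_{L^a}\le C_ah$ for every $a\ge1$.

**Lemma 3.1.** *Suppose that $\mathbb B(x,r)\subset\mathbb X$ and that $f_0(y)\le\Lambda f_0(y')$ for all $y,y'$ in this ball, where $1\le\Lambda<M$. There is $\gamma_0>0$, depending only on $k$ and $M/\Lambda$, such that in both models, for every $v\in\mathbb R^k$,*
$$\mathbb E\Big(\max_{m\le M}v\cdot U_m(x)\,\Big|\,R(x)=r\Big)\ge\gamma_0\,r\|v\|.$$

*Proof.* Take $\|v\|=1$. Given $R(x)=r$, the $M$ nearer controls, listed in random order, are independent with density proportional to $f_0$ on the ball. Let $F$ be the distribution function of $v\cdot U/r$ for one of them, and let $F_*$ be its counterpart for the uniform density. On $(-1,1)$ we have $\Lambda(1-F)/F\ge(1-F_*)/F_*$. Bernoulli's inequality gives
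$$F^{-\Lambda}=\Big(1+\frac{1-F}F\Big)^\Lambda\ge1+\frac{1-F_*}{F_*}=\frac1{F_*}.$$
By symmetry, $\int_{-1}^1F_*=1$. The conditional expectation is therefore
$$r\Big(1-\int_{-1}^1F^M\Big)\ge r\int_{-1}^1\big(F_*-F_*^{M/\Lambda}\big),$$
and the last integral is positive. □

### 3.2 The probability that a group of units cannot be balanced

Radial rescaling about an interior point gives a bi-Lipschitz bijection of $\mathbb R^k$ that maps $[0,1]^k$ onto $\mathbb X$. A *cell of size* $t=2^{-l}$ is the image of a half-open dyadic subcube of side $t$. The $t^{-k}$ cells of size $t$ partition $\mathbb X$ up to a null set, and each has $2^k$ children. Cells are used only in the proofs.

A cell $A$ contains a ball of radius $ct$. A concentric closed ball $A^+$ of radius $Ct$ contains all points within distance $t$ of $A$. Let $\mathcal P$ be the space of polynomials of degree at most $p$ modulo constants, with the norm $\|q\|_A=\max_{A^+}\|\nabla q\|$. By scaling and the equivalence of norms in finite dimension,
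$$\max_{A^+}\|\nabla^2q\|\le\frac Ct\|q\|_A,\qquad \int_A\|\nabla q\|\ge ct^k\|q\|_A.\tag{3}$$

Fix $\Lambda\in(\Lambda_0,M)$. Choose a dyadic $t_0\le\operatorname{diam}\mathbb X$ so small that $f_0(y)\le\Lambda f_0(y')$ whenever $y,y'\in\mathbb X$ and $\|y-y'\|\le2t_0$. We also require that $A^+$ have mass at most $1/2$ under $f_0$ and $f_1$ for all cells of size at most $t_0$.

For a cell of size $t\in[H,t_0]$, put
$$L=t/H,\qquad \rho=t/\sqrt L=H\sqrt L,\qquad G_A(q)=\sum_{X_i\in A}\max_{m\le M}\Gamma_{im}(q).$$
The expected number of treated units in $A$ is of order $L^k$. Given $\gamma>0$, call $A$ *good* if
$$R_i\le\rho\ \text{ whenever }X_i\in A,\qquad\text{and}\qquad G_A(q)\ge\gamma L^kh\,\|q\|_A\ \text{ for all }q\in\mathcal P.\tag{4}$$

**Theorem 3.1.** *There is $\gamma>0$ such that, for every $a>0$, each cell of size $t\in[H,t_0]$ is good with probability at least $1-C_aL^{-a}$. For a good cell, the set of linear functionals on $\mathcal P$*
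$$Z_A=\Big\{\sum_{X_i\in A}\sum_m\lambda^i_m\Gamma_{im}:\ \lambda^i\in\Delta_M\Big\}$$
*contains the ball of radius $\gamma L^kh$ about zero in the norm $\|\cdot\|_A^*$ dual to $\|\cdot\|_A$.*

*Proof.* The set $Z_A$ is compact and convex, and its support function is $G_A$. So the second statement follows from (4). For the first we may assume that $L$ exceeds a large constant, by increasing $C_a$. Note that $\rho/h\ge c\sqrt L$.

*Step 1: passage to the Poisson model.* Whether $A$ is good depends only on the observations in $A^+$. Restrict a sample of size $n$ to a set of mass $\omega\le1/2$. At a configuration of $j$ points, its likelihood ratio with respect to the corresponding Poisson process is
$$\frac{\mathbb P\big(\mathrm{Poi}(n(1-\omega))=n-j\big)}{\mathbb P(\mathrm{Poi}(n)=n)}.$$
By Stirling's formula this is bounded by an absolute constant. It is thus enough to work in the Poisson model.

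*Step 2: expectations.* For $\|q\|_A=1$ define
$$S(q)=\sum_{X_i\in A}\mathbf 1\{R_i\le\rho\}\max_m\nabla q(X_i)\cdot U_{m,i},\qquad S_*=\sum_{X_i\in A}\mathbf 1\{R_i\le\rho\}R_i.$$
By (2), $ch\le\mathbb E(R(x)\mathbf 1\{R(x)\le\rho\})\le Ch$ for large $L$. Hence $\mathbb ES_*\le C_1L^kh$.

If $\mathbb B(x,\rho)\subset\mathbb X$, Lemma 3.1 shows that a unit at $x$ contributes at least $ch\|\nabla q(x)\|$ to $S(q)$ in expectation. Any other unit contributes at least $-Ch$. These other points of $A$ are within distance $\rho$ of the boundary of the convex body $\mathbb X\cap A^+$. That body contains a ball of radius $ct$, so shrinking it about the center of the ball by the factor $1-\rho/(ct)$ excludes them. Their volume is therefore at most $C\rho t^{k-1}$. By (3),
$$\mathbb ES(q)\ge N_1h\,(ct^k-C\rho t^{k-1})\ge4\gamma L^kh$$
for a constant $\gamma>0$ and all large $L$.

*Step 3: concentration.* Tile $\mathbb R^k$ by cubes of side $\rho$. At most $CL^{k/2}$ of them meet $A$. The contribution of the treated units in one cube, to $S(q)$ or to $S_*$, depends only on the points in that cube and the adjacent ones. The contributions thus fall into $3^k$ families of independent variables.

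The number of treated units in a cube is Poisson with mean at most $CL^{k/2}$. Conditioning on these units, and using (2) and Minkowski's inequality, each contribution has $L^n$ norm at most $C_nL^{k/2}h$, for any $n\ge2$. The Marcinkiewicz–Zygmund inequality gives
$$\|S(q)-\mathbb ES(q)\|_{L^n}+\|S_*-\mathbb ES_*\|_{L^n}\le C_nL^{3k/4}h.$$
Take $n\ge4a/k$. Each of the two deviations then exceeds $\gamma L^kh$ with probability at most $C_aL^{-a}$.

*Step 4: all polynomials at once.* We have $|S(q)-S(q')|\le\|q-q'\|_AS_*$. The unit sphere of $\mathcal P$ has a net of mesh $\gamma/(C_1+\gamma)$ and bounded cardinality. Applying Step 3 to this net, with probability at least $1-C_aL^{-a}$,
$$S_*\le(C_1+\gamma)L^kh,\qquad S(q)\ge2\gamma L^kh\ \text{ whenever }\|q\|_A=1.$$
By (2), the first condition in (4) fails with probability at most $CL^k\exp(-cL^{k/2})$. When it holds, Taylor's formula and (3) give $G_A(q)\ge S(q)-C(\rho/t)S_*$. Since $\rho/t=L^{-1/2}$, this is at least $\gamma L^kh$ for large $L$. □

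Some small cells will not be good. To lose nothing in the rate, we let the size of the cells vary with location. Krieg & Sonnleitner (2024) use a locally varying scale for the same purpose in approximation from random points.

Fix a dyadic $t_*\in[H,t_0]$, and let $\Omega_0$ be the event that all cells of size $t_0$ are good. On $\Omega_0$, start from these cells, and repeatedly replace a cell by its children if its size exceeds $t_*$ and all its children are good. This produces a partition $\mathcal A$ into good cells. Off $\Omega_0$, let $\mathcal A$ be empty. A cell of size $t>t_*$ belongs to $\mathcal A$ only if one of its children is not good. Therefore, for every $a$,
$$\mathbb P(\Omega_0^c)\le C_aH^a,\qquad \mathbb P(A\in\mathcal A)\le C_a(H/t)^a\quad\text{if }A\text{ has size }t>t_*.\tag{5}$$
We say that weights *balance* $\mathcal A$ if $\sum_{X_i\in A}\sum_m\lambda^i_m\Gamma_{im}$ vanishes on $\mathcal P$ for every $A\in\mathcal A$. Such weights exist because $0\in Z_A$.

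**Proposition 3.1.** *On $\Omega_0$, any weights that balance $\mathcal A$ are the weights of a plan $\pi$, and*
$$\|\mathcal C(\pi)\mathbf 1_{\Omega_0}\|_{L^2}\le Ch\,t_*^p.$$

*Proof.* Assign the units of a cell $A\in\mathcal A$ of size $t_A$ to a window that contains $A^+$ and has diameter at most $Ct_A$. By (4), their matches lie in this window. Condition (1) holds even if several cells share a window. With $S_A=\sum_{X_i\in A}R_i$,
$$\mathcal C(\pi)\le\frac C{N_1}\sum_{A\in\mathcal A}t_A^pS_A.$$
For a fixed cell of size $t\ge H$, conditioning on the treated units gives $\|S_A\|_{L^4}\le CN_1t^kh$. Also, $\|S_A\mathbf 1\{A\in\mathcal A\}\|_{L^2}\le\|S_A\|_{L^4}\mathbb P(A\in\mathcal A)^{1/4}$. Sum over the $t^{-k}$ cells of each dyadic size, and use (5) with $a=4(p+1)$:
$$\|\mathcal C(\pi)\mathbf 1_{\Omega_0}\|_{L^2}\le Ch\Big(t_*^p+\sum_{t>t_*}t^p(H/t)^{p+1}\Big)\le Ch\,t_*^p.\qquad\square$$

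### 3.3 How often a unit can be used as a match

In the rest of this section Assumption 5 holds. Let $T(j)$ be the number of units that have $j$ among their $M$ nearest neighbors in the opposite group. Every scheme satisfies $0\le K(j)\le T(j)$. The moment bound below is Lemma 3 of Abadie & Imbens (2006). We prove it with the cones of Stone (1977), which also give the lower bound.

**Proposition 3.2.** *For every $a\ge1$, $\mathbb E\,T(j)^a$ is bounded uniformly in $N$. Moreover, $\mathbb P(T(j)=0)\ge\xi^{JM}$, where $J$ depends only on $k$.*

*Proof.* Condition on all covariates and on $W_j$. Partition the space around $X_j$ into $J$ cones of angular diameter less than $\pi/3$. List the other units in each cone by their distance to $X_j$. If $z$ precedes $y$ in a list, then $\|y-z\|<\|y-X_j\|$. Hence a unit counted in $T(j)$ is preceded in its list by fewer than $M$ units with treatment $W_j$.

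The treatments are conditionally independent, and each equals $W_j$ with probability at least $\xi$. So $T(j)$ is stochastically dominated by a sum of $J$ negative binomial variables with parameters $M$ and $\xi$. It is zero if the first $M$ units of each list, or all of them in a shorter list, have treatment $W_j$. □

By the Cauchy–Schwarz inequality, any variables with $|y_j|\le T(j)$ satisfy
$$\frac1N\mathbb E\sum_jy_j^2\le\big(\mathbb E\,T(1)^3\big)^{1/2}\Big(\frac1N\mathbb E\sum_j|y_j|\Big)^{1/2}.\tag{6}$$

### 3.4 Schemes without drift

In §4.2 we will balance a given scheme by changing it slightly. This is possible when its discrepancies have no preferred direction.

A *$u$-cube* is a cube of the lattice of side $uN^{-1/k}$ that meets $\mathbb X$. For a scheme, let $V_i=\sum_m\lambda^i_mU_{m,i}$, and let $V_D$ be the sum of the $V_i$ over the treated units in $D$. A sequence of schemes for the treated units is *driftless* if
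$$\inf_{u>0}\ \limsup_{N\to\infty}\ N^{1/k-1}\,\mathbb E\sum_{u\text{-cubes }D}\|V_D\|=0.\tag{7}$$
Let $\eta_j$ equal $e(X_j)/(1-e(X_j))$ for a control, and the reciprocal for a treated unit. Put $\zeta=1$ if $k\ge3$ and $\zeta=3/2$ if $k=2$.

We need the theorem of Leighton & Shor (1989) and Shor & Yukich (1991), in the form of Theorem 1.1 in García Trillos & Slepčev (2015). It states that for $n$ independent uniform points in $[0,1]^k$, $k\ge2$, except with probability $O(n^{-4})$, the empirical and uniform distributions have a coupling that moves no mass farther than $C(\log n)^{\zeta/k}n^{-1/k}$.

**Proposition 3.3.** *(i) Matching each unit to its nearest neighbor is driftless. (ii) If $k\ge2$, there is a driftless sequence of schemes such that*
$$\limsup_{N\to\infty}\frac1N\mathbb E\sum_{W_j=0}(K(j)-\eta_j)^2\le C\exp(-cM^{1/\zeta}),$$
*where $c$ and $C$ do not depend on $M$.*

*Proof. Step 1: local approximation.* Fix $u<u'$. For a $u$-cube $D$, let $D'$ be the concentric cube of side $u'N^{-1/k}$. Put $g_1=fe$ and $g_0=f(1-e)$, extended by zero, and let $\alpha_w(D)$ be the average of $g_w$ over $D'$. Let $\mathbb P_\alpha$ be the law of two independent homogeneous Poisson processes with intensities $\alpha_0,\alpha_1$.

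After centering and rescaling by $N^{1/k}$, the law of the sample in $D'$ differs in total variation from the restriction of $\mathbb P_{\alpha(D)}$ by at most
$$N\,\mathbb P(X\in D')^2+N\sum_w\int_{D'}|g_w-\alpha_w(D)|.$$
There are $(1+o(1))\operatorname{vol}(\mathbb X)N/u^k$ cubes, and the average of this bound over them tends to zero. This is clear for continuous $g_w$, and follows in general by approximation in $L^1$. The cubes with $D'\not\subset\mathbb X$ are a vanishing fraction. For the others, $\alpha_w(D)\in[\alpha_-,\alpha_+]:=[\xi\inf f,\sup f]$.

Consequently, if $\phi_\alpha\ge0$ is a statistic of the rescaled sample in $D'$ that is bounded by a fixed polynomial in the number of points, then
$$\limsup_N\frac1N\sum_D\mathbb E\phi_{\alpha(D)}\le\frac{\operatorname{vol}(\mathbb X)}{u^k}\sup_{\alpha\in[\alpha_-,\alpha_+]^2}\mathbb E_\alpha\phi_\alpha.\tag{8}$$

*Step 2: the scheme.* Fix $b\ge1$, and call the $b^{1/k}$-cubes *blocks*. Let $n_w$ be the number of units of group $w$ in a block. The block is *regular* if two conditions hold. First, $n_0\ge\alpha_-b/2$. Second, its treated units admit weights in $\Delta_M$ that use only the controls of the block and give each of them the total weight $n_1/n_0$. Use such weights in regular blocks, and the nearest neighbor elsewhere.

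*Step 3: drift.* Fix $z\ge\sqrt k\,b^{1/k}$, and replace $V_i$ by zero when $\|V_i\|>zN^{-1/k}$. By (2), this changes the upper limit in (7) by at most $C/z$. Regular blocks are unaffected. In a regular block the sum of the $V_i$ is $n_1$ times the difference between the control and treated covariate means, whichever weights were selected.

The truncated sum over any block is therefore determined by the points within distance $zN^{-1/k}$ of it. It changes sign when these points are reflected through the center of the block. Under $\mathbb P_\alpha$, the rescaled block sums thus have mean zero, bounded variance and a finite range of dependence. Let $u$ be a multiple of $b^{1/k}$ and $u'=u+2z$. By (8), the upper limit in (7) is at most
$$C(z,b)\,u^{-k/2}+C/z.$$
Let $u\to\infty$ and then $z\to\infty$ to obtain (7). The same argument, with no block declared regular, proves (i).

*Step 4: most blocks are regular.* In the remaining steps the constants do not depend on $M$ or $b$. Work under $\mathbb P_\alpha$ with $b$ large. Except with probability $Cb^{-4}$, both counts lie in $[\alpha_-b/2,2\alpha_+b]$, and the coupling theorem holds for both groups. Composing the two couplings gives a coupling of the empirical distributions of the groups in the block that moves no mass farther than $r=C_2(\log b)^{\zeta/k}$, where $C_2\ge1$.

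Cover the $r$-neighborhood of the block by at most $Cb$ lattice cubes of side $r$. Since $r^k\ge\log b$, Chernoff's bound shows that each of them has at most $C_3r^k$ controls, except with total probability $Cb^{-4}$. A ball of radius $r$ centered in the block then contains at most $3^kC_3r^k=C_4(\log b)^\zeta$ controls.

Choose $b=\exp((M/C_4)^{1/\zeta})$. The coupling then sends each treated unit only to its $M$ nearest controls, so the block is regular with probability at least $1-Cb^{-4}$. This requires $M$ to exceed a constant. For smaller $M$, (ii) follows from (i) and Proposition 3.2 by increasing $C$.

*Step 5: the total weights.* By (8) and the Cauchy–Schwarz inequality, the expected fraction of units in irregular blocks has upper limit at most $Cb^{-2}$. Write $K=K^{reg}+K^{irr}$ according to the type of block that sends the weight, and let $\eta_D=\alpha_1(D)/\alpha_0(D)$. For a control $j$ in block $D$,
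$$K(j)-\eta_j=K^{irr}(j)+(K^{reg}(j)-\eta_D)+(\eta_D-\eta_j).$$
We bound the upper limit of $N^{-1}\mathbb E\sum_j(\cdot)^2$ for each term. For the first, (6) with $M=1$ gives $C/b$. For the third it is zero, by Lebesgue's differentiation theorem and boundedness. For the second, irregular blocks give at most $Cb^{-2}$. A regular block contributes $(n_1-\eta_Dn_0)^2/n_0$, and
$$\mathbb E_\alpha\,\frac{(n_1-\eta_Dn_0)^2}{\alpha_-b/2}\le C.$$
By (8), regular blocks give at most $C/b$. The total is at most $C/b$, as required. □

## 4 Asymptotic properties of the estimator

Let $\bar\tau=N^{-1}\sum_i(\mu_1(X_i)-\mu_0(X_i))$ and $\epsilon_i=Y_i-\mu_{W_i}(X_i)$. As in Abadie & Imbens (2006), every scheme satisfies
$$\widehat\tau-\tau=(\bar\tau-\tau)+E+B,\tag{9}$$
where
$$E=\frac1N\sum_i(2W_i-1)(1+K(i))\epsilon_i,\qquad B=\frac{N_1}NB_{tre}(\mu_0)-\frac{N_0}NB_{con}(\mu_1).$$
Here $B_{con}$ is $B_{tre}$ with the groups exchanged. Given the design, the $\epsilon_i$ are independent and centered.

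### 4.1 The exact order of the conditional bias

**Theorem 4.1.** *Suppose Assumptions 1, 3 and 6 hold, let $1\le s\le p+1$, and let the weights solve $\mathcal F$.*

*(i) In the two-sample setting,*
$$\Big\|\sup_{\mu\in\mathcal H_s}|B_{tre}(\mu)|\Big\|_{L^2}\le C\,N_0^{-1/k}N_1^{-(s-1)/k}.$$

*(ii) Under Assumption 5,*
$$\Big\|\sup_{\mu_0,\mu_1\in\mathcal H_s}|B|\Big\|_{L^2}\le C\,N^{-s/k}.$$

*For solutions of $\mathcal S_{one}$ and $\mathcal S_{var}$, both bounds hold with an additional factor $\log N$.*

*Proof.* Every scheme satisfies $\sup_{\mathcal H_s}|B_{tre}|\le C\bar R$, and $\|\bar R\|_{L^4}\le Ch$. This proves (i) when $2H>t_0$. Otherwise, take a dyadic $t_*\in[H,2H)$. By Proposition 3.1, $\mathcal F$ is feasible on $\Omega_0$ and $\|\nu\mathbf 1_{\Omega_0}\|_{L^2}\le ChH^p$. Lemma 2.1, Hölder's inequality and (5) give
$$\Big\|\sup_{\mathcal H_s}|B_{tre}|\Big\|_{L^2}\le Ch^{1-\theta}(hH^p)^\theta+Ch\,\mathbb P(\Omega_0^c)^{1/4}\le ChH^{s-1}.$$
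Part (ii) follows by conditioning on the treatments and applying (i) to each group. Multiplying the cost by $\log N$ multiplies the bound of Lemma 2.1 by at most $\log N$. □

We next show that these orders are sharp. The criterion is the worst-case bias given the design, as in Armstrong & Kolesár (2021). Part (i) is the usual argument with bump functions; compare Remark 5 in Holzmann & Meister (2024).

**Theorem 4.2.** *Suppose Assumptions 1 and 3 hold, and let $s\ge1$. In the two-sample setting, for $N_1$ large enough:*

*(i) all real weights $w_j$ that depend on the design satisfy*
$$\mathbb E\sup_{\mu\in\mathcal H_s}\Big|\frac1{N_1}\sum_{W_i=1}\mu(X_i)-\sum_{W_j=0}w_j\mu(X_j)\Big|\ge c\,N_0^{-s/k};$$

*(ii) for each fixed $M$, every scheme satisfies*
$$\mathbb E\sup_{\mu\in\mathcal H_s}|B_{tre}(\mu)|\ge c\,N_0^{-1/k}N_1^{-(s-1)/k}.$$

*Proof.* Let $\varphi$ be smooth and supported in $[-3/8,3/8]^k$. For any collection of lattice cubes of side $t\le1$ with centers $x_D$, the function
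$$\mu(x)=t^s\sum_D\varphi\big((x-x_D)/t\big)$$
has $|\mu|_s\le C$ and Lipschitz constant at most $Ct^{s-1}$.

For (i), take $\varphi\ge0$ nonzero and $t=\delta h$. Sum over the cubes inside $\mathbb X$ that contain no control. For a small constant $\delta$, each cube is empty with probability at least $1/2$. Then $\mu$ vanishes at every control, while its mean over the treated units has expectation at least $ch^s$.

For (ii), take $t=H$ and $\varphi(y)=y_1$ on $[-1/4,1/4]^k$, and suppose $h\le H/8$. Mark a cube inside $\mathbb X$ if all of the following hold:

- it contains exactly one treated unit;
- this unit lies in the concentric cube of side $H/4$;
- its $M$ discrepancies have norm at most $h$ and first coordinate at least $h/2$.

The last condition holds if exactly $M$ controls fall in the ball of radius $h$ about the unit, all of them in the prescribed cap. Hence each cube is marked with probability at least $c$, and the expected number of marked cubes is at least $cN_1$.

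Define $\mu$ by summing over the marked cubes. A treated unit in a marked cube has $\Gamma_{im}(\mu)\ge H^{s-1}h/2$ for every $m$. Any other treated unit has $\Gamma_{im}(\mu)=0$ unless $R_i\ge H/8$, so that $|\Gamma_{im}(\mu)|\le CH^{s-2}R_i^2$. Whatever the scheme,
$$\mathbb E|B_{tre}(\mu)|\ge chH^{s-1}-Ch^2H^{s-2}.$$
This proves (ii) when $h/H$ is below a small constant. Otherwise (ii) follows from (i). □

**Remark 4.1.** *Take $\mu_1=0$ and let $\mu_0$ be the function used in (i). Every observed outcome then has conditional mean zero. So no ATE estimator that is linear in the outcomes, with coefficients depending on the design, improves the order in Theorem 4.1(ii).*

**Remark 4.2.** *If $N_1^r=O(N_0)$ with $r\ge1$, the ATT bias is $O_p(N_1^{-(r+s-1)/k})$. This is $o_p(N_1^{-1/2})$ when $r+s-1>k/2$. Theorem 4.2(ii) also identifies a valid form of the impossibility statement of Cominetti et al. (2014): if $N_0/N_1\to\infty$, a fixed number of nearest neighbors with convex weights cannot attain $N_0^{-2/k}$ in the worst case over $\mathcal H_2$.*

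### 4.2 Root-N consistency, normality and efficiency

Define
$$V^{\rm CV}=\frac1N\sum_i(1+K(i))^2\sigma^2(X_i,W_i),\qquad V^{\rm CM}=\mathbb V(\mu_1(X)-\mu_0(X)),$$
$$V^{\rm EF}=\mathbb E\Big(\frac{\sigma^2(X,1)}{e(X)}+\frac{\sigma^2(X,0)}{1-e(X)}\Big).$$
The semiparametric efficiency bound for $\tau$ is $V^{\rm EF}+V^{\rm CM}$ (Hahn 1998). Some statements need one more condition.

**Assumption 7.** *$\sigma^2$ is bounded away from zero, and $\mathbb E(\epsilon_i^4\mid X_i,W_i)$ is bounded.*

**Corollary 4.1.** *Under Assumptions 1–6, the estimator defined by $\mathcal F$ satisfies*
$$\mathbb E(\widehat\tau-\tau)^2\le C\big(N^{-1}+N^{-2s/k}\big).$$
*In particular, it is $\sqrt N$-consistent if $s\ge k/2$. If $s>k/2$ and Assumption 7 also holds, then the estimators defined by $\mathcal F$, $\mathcal S_{one}$ and $\mathcal S_{var}$ satisfy*
$$\frac{\sqrt N(\widehat\tau-\bar\tau)}{\sqrt{V^{\rm CV}}}\xrightarrow{\ \mathbb D\ }\mathcal N(0,1).$$

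*Proof.* In (9), $N\,\mathbb E(\bar\tau-\tau)^2=V^{\rm CM}$. Also $N\,\mathbb EE^2=\mathbb EV^{\rm CV}$, which is bounded by Proposition 3.2. Theorem 4.1 bounds $B$, and gives $N\,\mathbb EB^2\to0$ when $s>k/2$. Given the design, the Lyapunov ratio of $E$ is at most $CN^{-2}\sum_i(1+T(i))^4$, which tends to zero in probability. □

This normal limit is centered at $\bar\tau$, and we do not claim that $V^{\rm CV}$ converges for an arbitrary solution of $\mathcal F$. A normal limit centered at $\tau$ will follow from Theorem 4.3. The key step is that a driftless scheme can be balanced at almost no change.

**Proposition 4.1.** *Suppose Assumptions 1, 3, 5 and 6 hold, and let $\lambda^0$ be driftless, with total weights $K^0$. There is a scheme $\lambda$ for the treated units that, with probability tending to one, comes from a plan with $\mathcal C(\pi)\le\nu\log N$, and that satisfies*
$$\frac1N\mathbb E\sum_{W_i=1}\|\lambda^i-\lambda^{0,i}\|_1\to0,\qquad \frac1N\mathbb E\sum_{W_j=0}(K(j)-K^0(j))^2\to0.$$

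*Proof.* Here $h$ and $H$ are both of order $N^{-1/k}$, and sums over $i$ run over treated units. Build $\mathcal A$ with a dyadic $t_*$ of order $N^{-1/k}(\log N)^{1/(2p)}$, so that $L_*=t_*/H\to\infty$. Off $\Omega_0$, put $\lambda=\lambda^0$.

For $A\in\mathcal A$ of size $t$, with $L=t/H$, define
$$b_A=\sum_{X_i\in A}\sum_m\lambda^{0,i}_m\Gamma_{im},\qquad \delta_A=\frac{\|b_A\|_A^*}{\|b_A\|_A^*+\gamma L^kh}.$$
If $b_A=0$, keep the weights in $A$. Otherwise Theorem 3.1 provides weights $\lambda'$ on $A$ whose functional is $-\gamma L^kh\,b_A/\|b_A\|_A^*$, and we use $\lambda=(1-\delta_A)\lambda^0+\delta_A\lambda'$. These weights balance $\mathcal A$.

By Proposition 3.1, their cost is $O_p(N^{-(p+1)/k}\sqrt{\log N})$. Since a window contains both ends of each pair assigned to it, $\nu\ge N_1^{-1}\sum_i\|U_{1,i}\|^{p+1}$. By (2) and Markov's inequality, at least half of these distances exceed $\delta h$ with probability at least $1-C\delta^k$. Hence $1/\nu=O_p(N^{(p+1)/k})$, and the cost constraint holds with probability tending to one.

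Let $n_A$ be the number of treated units in $A$. The first limit follows once we show
$$\mathbb E\sum_{A\in\mathcal A}n_A\delta_A=o(N).\tag{10}$$
By (5) and the Cauchy–Schwarz inequality, cells larger than $t_*$ contribute $O(N/L_*)$. Among cells of size $t_*$, those in which $n_A$ exceeds twice its mean contribute $O(NL_*^{-k/2})$, because there $n_A$ is at most twice its deviation from the mean. For the remaining cells, $n_A\delta_A\le C\|b_A\|_A^*/h$.

Fix $u$, and let $A$ be a good cell of size $t_*$. Expand $\Gamma_{im}(q)$ to first order. On each $u$-cube inside $A$, replace $\nabla q(X_i)$ by its value at the center. By (3),
$$\|b_A\|_A^*\le\sum_{D\subset A}\|V_D\|+\frac C{t_*}\sum_{X_i\in A}(uN^{-1/k}+R_i)R_i+{\sum}'R_i,$$
where the last sum is over the units of $A$ whose $u$-cube is not contained in $A$. These units lie within $\sqrt k\,uN^{-1/k}$ of the boundary of $A$. Over all cells of size $t_*$, such points have total volume $O(uN^{-1/k}/t_*)=o(1)$.

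By (2), the last two terms, summed over the cells, have expectation $o(N^{1-1/k})$. The upper limit of $N^{-1}\mathbb E\sum n_A\delta_A$ is therefore at most a constant, independent of $u$, times the upper limit in (7). Taking the infimum over $u$ proves (10).

The second limit follows from (6), because $\sum_j|K(j)-K^0(j)|\le\sum_i\|\lambda^i-\lambda^{0,i}\|_1$. □

Now solve $\mathcal S_{one}$ in both groups. Independently across units and of the outcomes, give unit $i$ the single match $j_m(i)$ with probability $\lambda^i_m$. Let $\widetilde\tau$ be the resulting estimator. Let $\widehat\tau^{NN}$ be the estimator that always uses the nearest neighbor, and $B^{NN}$ its conditional bias.

**Theorem 4.3.** *Under Assumptions 1–6 with $s>k/2$, the expected fraction of units that $\widetilde\tau$ does not match to their nearest neighbor tends to zero, and*
$$N\,\mathbb E\big(\widetilde\tau-(\widehat\tau^{NN}-B^{NN})\big)^2\to0.$$

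*Proof.* By Propositions 3.3(i) and 4.1, with probability tending to one $\mathcal S_{one}$ has a feasible point whose objective is $o_p(N)$. The objective never exceeds $N$, so the first statement follows. By (9),
$$\widetilde\tau-(\widehat\tau^{NN}-B^{NN})=\widetilde B+\frac1N\sum_i(2W_i-1)\big(\widetilde K(i)-K^{NN}(i)\big)\epsilon_i,$$
where tildes refer to the matches drawn. The last term has second moment $o(1/N)$, by the first statement and (6).

Let $B$ be the bias of the solution of $\mathcal S_{one}$ before the draws. Given the design, $\widetilde B-B$ is a sum of independent centered terms bounded by $CR_i/N$. Thus $\mathbb E(\widetilde B-B)^2\le CN^{-1-2/k}$. Finally, $\mathbb EB^2=o(1/N)$ by Theorem 4.1. □

Any limit law of $\sqrt N(\widehat\tau^{NN}-B^{NN}-\tau)$ thus passes to $\sqrt N(\widetilde\tau-\tau)$. If Assumption 7 holds and $\sigma^2(\cdot,w)$ is Lipschitz, Theorem 4 of Abadie & Imbens (2006) states that the former, divided by $(V^{\rm CV}_{NN}+V^{\rm CM})^{1/2}$, is asymptotically standard normal. Under these additional conditions,
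$$\frac{\sqrt N(\widetilde\tau-\tau)}{\sqrt{V^{\rm CV}_{NN}+V^{\rm CM}}}\xrightarrow{\ \mathbb D\ }\mathcal N(0,1).$$

Our last result concerns the variance.

**Theorem 4.4.** *Suppose Assumptions 1–6 hold. The constants below do not depend on $M$.*

*(i) If $k\ge3$ and $s>k/2$, the estimator defined by $\mathcal S_{var}$ satisfies*
$$\limsup_{N\to\infty}N\,\mathbb E(\widehat\tau-\tau)^2\le V^{\rm EF}+V^{\rm CM}+Ce^{-cM}.$$
*For $k=2$ and $s>1$ the same holds with $\exp(-cM^{2/3})$ in place of $e^{-cM}$.*

*(ii) If $\sigma^2$ is bounded away from zero, every sequence of schemes satisfies*
$$\liminf_{N\to\infty}\mathbb EV^{\rm CV}\ge V^{\rm EF}+ce^{-CM}.$$

*Proof.* We first show that, for any sequence of schemes and any bounded measurable $g$,
$$\frac1N\sum_{W_j=0}(K(j)-\eta_j)g(X_j)\to0\quad\text{in }L^1.\tag{11}$$
If $g$ is Lipschitz, the left side differs by at most $C\bar R$ from $N^{-1}\sum_i(W_i-(1-W_i)\eta_i)g(X_i)$. This is an average of bounded, independent, centered variables. The general case follows by approximating $g$ in $L^2$, using the Cauchy–Schwarz inequality and Proposition 3.2. The same holds for the treated units.

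Write $1+K=(1+\eta)+(K-\eta)$ and apply (11) to the cross term. This gives
$$\mathbb EV^{\rm CV}=V^{\rm EF}+\frac1N\mathbb E\sum_j(K(j)-\eta_j)^2\sigma^2(X_j,W_j)+o(1).\tag{12}$$
A unit with $T(j)=0$ has $K(j)=0$, while $\eta_j\ge\xi$. So (ii) follows from Proposition 3.2.

For (i), apply (11) with $g=e/(1-e)$. Every sequence of schemes satisfies
$$\frac1N\mathbb E\sum_{W_j=0}K(j)^2=\frac1N\mathbb E\sum_{W_j=0}\eta_j^2+\frac1N\mathbb E\sum_{W_j=0}(K(j)-\eta_j)^2+o(1).\tag{13}$$
Apply Proposition 4.1 to the scheme of Proposition 3.3(ii). The resulting scheme obeys the same bound, and it is feasible for $\mathcal S_{var}$ outside an event of vanishing probability. That event contributes $o(1)$ to (13), since $\mathbb E\,T(j)^4$ is bounded. By (13), the solution of $\mathcal S_{var}$ also obeys the bound of Proposition 3.3(ii). The same is true in the other group.

By (12), $\limsup\mathbb EV^{\rm CV}\le V^{\rm EF}+C\exp(-cM^{1/\zeta})$. Since $E$ is centered given the design and $N\,\mathbb EB^2\to0$, equation (9) yields
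$$N\,\mathbb E(\widehat\tau-\tau)^2=\mathbb EV^{\rm CV}+V^{\rm CM}+o(1),$$
which completes the proof. □
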